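# A Short Convergence Proof for Decentralized First-Order Stochastic Bi-Level Optimization under the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) showed that their decentralized first-order algorithm FO-DSVRBGD finds an $\epsilon$-stationary point of a stochastic bi-level problem with a Polyak–Łojasiewicz (PL) lower level in $O\big(\frac{\kappa^9}{K(1-\lambda)^2\epsilon^5}\big)$ iterations. Their proof balances a potential function with 21 terms and imports the regularity of the bi-level objective from earlier work. We prove the same theorem, for the same algorithm and the same parameter orders, from four short lemmas that are all proved here. The averaged iterates perform inexact gradient descent on one explicit function, and the analysis reduces to two linear inequalities in two unknowns. A midpoint argument bounds the bias of the penalty. We also show that the warm start used in the original proof cannot be omitted.

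## 1. Introduction

We consider $K$ workers that communicate over a graph in order to solve

$$
\min_{x\in\mathbb R^{d_x},\ y\in Y^*(x)} f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$

where $f=\frac1K\sum_k f^{(k)}$ and $g=\frac1K\sum_k g^{(k)}$. Worker $k$ sees only the stochastic gradients $\nabla f^{(k)}(x,y;\xi)$ and $\nabla g^{(k)}(x,y;\zeta)$. Both levels may be nonconvex, and the lower level satisfies a PL condition.

For this problem, Zhang et al. (2026) proposed the single-loop method FO-DSVRBGD. Their Theorem 4.6 gives the iteration complexity $O\big(\frac{\kappa^9}{K(1-\lambda)^2\epsilon^5}\big)$, with condition number $\kappa$ and spectral gap $1-\lambda$. Theirs is the only proof of this result that we know. Its length has two sources.

**Challenges in convergence analysis: many errors feed into one another.** The original proof follows three optimization errors, six consensus errors and twelve estimation errors. It then finds twenty weights that make all cross terms cancel. *Can the rate be proved without this system of weights?*

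**Challenges in problem reformulation: the algorithm sees only a penalized objective.** To return to Eq. (1), the original proof cites a smoothness theorem and a gradient approximation theorem (Kwon et al., 2024; Chen et al., 2024). Both rest on an analysis of possibly singular lower-level Hessians. *Can this step be done directly?*

**Contributions in convergence analysis.** We treat the three variables of the algorithm as one vector and measure errors in a mean-square norm over the whole run. Two quantities remain: the size $p$ of the averaged search direction and its error $q$. Up to small additive terms, descent gives $p\le 6q$, while the estimator and the network give $q\le p/12$. The theorem follows by substitution.

**Contributions in problem reformulation.** Our argument does not use the smoothness theorem. We prove the approximation theorem by observing that the midpoint of suitable minimizers for the penalty parameters $0$ and $s$ is nearly stationary for the parameter $s/2$.

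## 2. Related Work

### 2.1. Centralized Stochastic Bi-level Optimization

Penalty methods under the PL condition were developed by Shen & Chen (2023), Kwon et al. (2024) and Chen et al. (2024). The statement of our Lemma 4.12 is due to Kwon et al., who derive it from a formula involving a Hessian pseudo-inverse; see also Lemma 4.3 of Chen et al. (2024). We contribute only its proof. For strongly convex lower levels, Chen et al. (2025) interpret the penalty gradient as a finite difference in the penalty parameter. Passing from second differences to derivatives by dyadic summation is classical.

Lemma A.1 collects known facts. The error bound and its gradient-flow proof follow Karimi et al. (2016), and the differentiability of PL value functions appears in Nouiehed et al. (2019). Adding lower-level function gaps to the objective is a device from PL minimax optimization (Yang et al., 2020). The two gaps we use are those of Zhang et al. (2026).

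### 2.2. Decentralized Stochastic Bi-level Optimization

For nonconvex lower levels, X. Zhang et al. (2025) analyze a normalized method under heavy-tailed noise, and Ma et al. (2026) prove stationarity for a Moreau-envelope penalty. Both concern other algorithms.

FO-DSVRBGD combines STORM (Cutkosky & Orabona, 2019) with gradient tracking. The closest precedent for our Lemma 4.11 is the single-level analysis of this combination by Xin et al. (2021), who also sum error recursions over time. They bound local and averaged estimation errors separately, whereas we obtain one from the other by orthogonality. Cai et al. (2025) treat decentralized PL minimax problems. Closing a loop of inequalities between sequence norms is the small-gain method, which Nedić et al. (2017) applied to gradient tracking.

## 3. Algorithm Design

### 3.1. Problem Reformulation

Let $h_s=sf+g$, $\hat h_s(x)=\inf_y h_s(x,y)$ and $\hat g=\hat h_0$. The bi-level objective and its approximation with penalty parameter $\rho>0$ are

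$$
\mathcal L(x)=\min_{y\in Y^*(x)}f(x,y),\qquad \mathcal L_\rho(x)=\frac{\hat h_\rho(x)-\hat g(x)}{\rho}.\tag{2}
$$

The algorithm updates $v=(x,y,z)$, where $y$ follows a minimizer of $h_\rho(x,\cdot)$ and $z$ follows a minimizer of $g(x,\cdot)$. Its search direction estimates

$$
F(v)=(F_x,F_y,F_z)=\frac1\rho\Big(\nabla_1h_\rho(x,y)-\nabla_1g(x,z),\ \nabla_2h_\rho(x,y),\ \nabla_2g(x,z)\Big).\tag{3}
$$

**Terminology.** The symbol $\nabla_i$ denotes the gradient in the $i$-th argument. We write $F^{(k)}(v)$ for Eq. (3) formed from $f^{(k)},g^{(k)}$, and $F^{(k)}(v;\omega)$ for its stochastic version with sample $\omega=(\xi,\zeta)$. A capital letter such as $V_t$ is the matrix with columns $v_t^{(k)}$. Their mean is $\bar v_t$, and $V_t^\perp$ has columns $v_t^{(k)}-\bar v_t$. The mixing matrix is $W$.

### 3.2. The Algorithm in Stacked Form

Collect the learning rates and momentum weights in the block-diagonal matrices

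$$
H=\operatorname{diag}(\eta_xI,\eta_yI,\eta_zI),\qquad \Gamma=\operatorname{diag}(\gamma_x\eta_x^2I,\gamma_y\eta_y^2I,\gamma_z\eta_z^2I).
$$

**Algorithm 1** (FO-DSVRBGD; Zhang et al., 2026). Every worker starts at $v_0=(x_0,y_0,z_0)$. Let $m_0^{(k)}$ be the mean of $S$ independent samples of $F^{(k)}(v_0;\omega)$, and set $U_0=M_0$. For $t=0,\dots,T-1$,

$$
\begin{aligned}
V_{t+1}&=V_tW-HU_t,\\
m_{t+1}^{(k)}&=F^{(k)}(v_{t+1}^{(k)};\omega_{t+1}^{(k)})+(I-\Gamma)\big(m_t^{(k)}-F^{(k)}(v_t^{(k)};\omega_{t+1}^{(k)})\big),\\
U_{t+1}&=U_tW+M_{t+1}-M_t.
\end{aligned}\tag{4}
$$

The original description keeps six STORM estimators and combines them linearly. Estimators in the same block share their momentum weight, so Eq. (4) produces the same iterates. For doubly stochastic $W$, induction gives $\bar u_t=\bar m_t$, and hence

$$
\bar v_{t+1}=\bar v_t-H\bar m_t.\tag{5}
$$

## 4. Convergence Analysis

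### 4.1. Assumptions

**Assumption 4.1.** Each $f^{(k)}$ is mean-square smooth: $\mathbb E\|\nabla f^{(k)}(a;\xi)-\nabla f^{(k)}(a';\xi)\|^2\le L_f^2\|a-a'\|^2$ for all $a,a'\in\mathbb R^{d_x+d_y}$. Also, $\|\nabla_2f^{(k)}\|\le C_f$.

**Assumption 4.2.** Each $g^{(k)}$ is mean-square smooth with constant $L_g$ and has an $\ell_g$-Lipschitz Hessian.

**Assumption 4.3.** There are $\mu,\bar\rho>0$ such that $\|\nabla_2h_s(x,y)\|^2\ge2\mu\,(h_s(x,y)-\hat h_s(x))$ for all $x,y$ and all $s\in[0,\bar\rho]$.

**Assumption 4.4.** The stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across workers and iterations.

**Assumption 4.5.** The matrix $W$ is symmetric and doubly stochastic, and $\lambda=\|W-\frac1K\mathbf 1\mathbf 1^\top\|_2<1$. We write $\delta=1-\lambda$.

These are the assumptions of Zhang et al., without Lipschitz Hessians for $f^{(k)}$ and without the PL condition for the individual $g^{(k)}$. They leave the range of the penalty parameter implicit. The range in Assumption 4.3 is the one required by the result they import as their Lemma A.16 (Chen et al., 2024, Assumption 4.1(a)).

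Put $\ell=\max\{L_f+L_g,\ell_g,C_f,\mu\}$ and $\kappa=\ell/\mu\ge1$. This is their condition number up to the Lipschitz constants hidden in their $O(\cdot)$. Dividing $f,g$ by $\ell$ and multiplying $H$ by $\ell$, with $\Gamma$ fixed, changes neither $\kappa$ nor the iterates. **We therefore take $\ell=1$.**

### 4.2. Convergence Rate

The points $y_0,z_0$ may be random, provided they are square-integrable and independent of the samples. The starting point enters through

$$
\begin{aligned}
\Delta&=1+\mathcal L(x_0)-\inf\mathcal L+\tfrac1\rho\,\mathbb E\big[h_\rho(x_0,y_0)-\hat h_\rho(x_0)\big]+\tfrac1\rho\,\mathbb E\big[g(x_0,z_0)-\hat g(x_0)\big],\\
B^2&=\tfrac1K\sum_k\mathbb E\big[\|\nabla f^{(k)}(x_0,y_0)\|^2+\|\nabla g^{(k)}(x_0,y_0)\|^2+\|\nabla g^{(k)}(x_0,z_0)\|^2\big].
\end{aligned}
$$

**Theorem 4.6.** *Let Assumptions 4.1–4.5 hold, and let $0<\epsilon\le\min\{\kappa^3\bar\rho,\ \kappa^2/\sqrt K,\ \kappa/(K\delta^2)\}$. Run Algorithm 1 with*

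$$
\begin{gathered}
\eta_y=\eta_z=16\kappa^2\eta_x=\frac{K\delta^2\epsilon^3}{96\,\kappa^7},\qquad
\gamma_y=\gamma_z=\frac{\gamma_x}{16\kappa^2}=\frac{96^2}{\delta^4\rho^2K},\\
\rho=\frac{\epsilon}{\kappa^3},\qquad S=\Big\lceil\frac{\kappa^7}{\epsilon^3}\Big\rceil,\qquad T=\Big\lceil\frac{\kappa^9}{K\delta^2\epsilon^5}\Big\rceil .
\end{gathered}\tag{6}
$$

*Then $\mathcal L$ is differentiable and, for an absolute constant $C$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\bar x_t)\|^2\le C\,(\Delta+B^2+\sigma^2)\,\epsilon^2.\tag{7}
$$

*Remark 4.7.* Every parameter in Eq. (6) has the order prescribed by Zhang et al. Their proof treats $\mathcal L$ as bounded below and $B,\sigma$ as constants. After their Eq. (129), it also chooses $y_0,z_0$ so that both expected gaps in $\Delta$ are $O(\epsilon/\kappa^3)$. Then $\Delta=O(1)$, and Eq. (7) is their bound $O(\epsilon^2)$. Their theorem statement does not mention this warm start, but the bound can fail without it (Proposition A.2).

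*Remark 4.8.* Up to constants, the original proof needs the same three limits on $\epsilon$. They come respectively from its Lemma A.16, its step-size condition (114), and the terms of order $\kappa^2/(T\rho^2)$ in its Eq. (127).

*Remark 4.9.* If $\epsilon\le\min\{\kappa^3\bar\rho,\ \delta\kappa^2/\sqrt K,\ \delta^4\kappa/K\}$, our proof also gives Eq. (7) with $\delta$ replaced by $1$ in Eq. (6). Thus $\lceil\kappa^9/(K\epsilon^5)\rceil$ iterations suffice for small $\epsilon$, whatever the graph. This parallels the single-level result of Xin et al. (2021).

### 4.3. Key Ideas in Convergence Analysis

The lemmas below assume Assumptions 4.1–4.5, $0<\rho\le\min\{\bar\rho,1/\kappa\}$, and parameters of the form

$$
H=\eta D^2,\qquad\Gamma=\beta D^2,\qquad D=\operatorname{diag}\big(\tfrac1{4\kappa}I,\,I,\,I\big),\qquad \eta,\beta>0,
$$

as in Eq. (6).

Up to signs and zero blocks, $F^{(k)}(v;\omega)$ is the sum of $\nabla f^{(k)}(x,y;\xi)$, $\rho^{-1}\nabla g^{(k)}(x,y;\zeta)$ and $\rho^{-1}\nabla g^{(k)}(x,z;\zeta)$. It is therefore mean-square $L$-Lipschitz and has variance at most $\nu^2$, where

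$$
L=2/\rho,\qquad\nu=3\sigma/\rho.
$$

In particular, all iterates are square-integrable, by induction.

**One norm for the whole run.** For random vectors $a_t^{(k)}$, define

$$
\|a_t\|_T=\|A_t\|_T=\Big(\frac1{TK}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E\|a_t^{(k)}\|^2\Big)^{1/2}.
$$

A vector without a worker index is regarded as the same on all workers. Our two unknowns are

$$
p=\|D\bar m_t\|_T,\qquad q=\|D(\bar m_t-F(\bar v_t))\|_T.
$$

**One potential function.** Adding the two lower-level gaps to $\mathcal L_\rho$, each with weight $1/\rho$, cancels $\hat h_\rho$:

$$
\Psi(v)=\mathcal L_\rho(x)+\frac{h_\rho(x,y)-\hat h_\rho(x)}\rho+\frac{g(x,z)-\hat g(x)}\rho=\frac{h_\rho(x,y)+g(x,z)-2\hat g(x)}\rho.\tag{8}
$$

After scaling by $D$, the field $F$ equals $\nabla\Psi$ up to relative error $1/2$. The usual descent argument then bounds $p$ in terms of $q$.

**Lemma 4.10.** *If $L\eta\le1/4$, then*

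$$
p\le2\sqrt{\Delta/(\eta T)}+6q\qquad\text{and}\qquad\|\nabla\mathcal L_\rho(\bar x_t)\|_T\le5\kappa\,(p+q).
$$

**One bound for noise and disagreement.** The reverse inequality uses only $L$, $\nu$ and the mixing property of $W$.

**Lemma 4.11.** *Put $\tau=\sqrt{K\beta}$ and $\alpha=L\eta/\delta^2$. If $\tau\le1$, $\alpha\le1/8$ and $L\eta\le\tau/48$, then $q\le p/12+R$, where*

$$
R=\frac{9\alpha r_0+4r_1}{\tau},\qquad r_0=\Big(\frac{\mathbb E\|M_0\|_F^2}{KT}\Big)^{1/2},\qquad r_1=\beta\nu+\frac{\nu}{\sqrt{ST}}.
$$

**A midpoint argument for the penalty.** The last lemma returns from $\mathcal L_\rho$ to $\mathcal L$.

**Lemma 4.12.** *The function $\mathcal L$ is differentiable, $0\le\mathcal L-\mathcal L_\rho\le\kappa\rho/2$, and $\|\nabla\mathcal L-\nabla\mathcal L_\rho\|\le4\kappa^3\rho$ everywhere.*

## 5. Conclusions

The convergence rate of FO-DSVRBGD follows from one descent inequality, one error inequality and a midpoint estimate, with no imported regularity theorem. The same argument removes the spectral gap from the iteration count when $\epsilon$ is small. Lemma 4.11 applies to any mean-square Lipschitz field with bounded variance, so it may also shorten the analysis of other methods that combine STORM with gradient tracking.

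## A. Appendix

### A.1. Proof Sketch

**Step 1:** Section A.2 derives three standard consequences of the PL condition, and Section A.3 uses them to prove Lemma 4.10.

**Step 2:** Sections A.4 and A.5 prove Lemma 4.11.

**Step 3:** Section A.6 combines the two inequalities with Lemma 4.12, which is proved in Section A.7.

Section A.8 supports Remark 4.7 and is not used in the proof.

### A.2. Fundamental Lemma

For $s\in[0,\rho]$, the gradient of $h_s$ is $1$-Lipschitz, and the PL condition reads $h_s-\hat h_s\le\frac\kappa2\|\nabla_2h_s\|^2$.

**Lemma A.1.** *The following hold for $s\in[0,\rho]$ and all $x,x',y$.*

*(a) Some minimizer $y^*$ of $h_s(x,\cdot)$ satisfies $\|y-y^*\|\le\kappa\|\nabla_2h_s(x,y)\|$.*

*(b) The function $\hat h_s$ is differentiable, $\nabla\hat h_s(x)=\nabla_1h_s(x,y^*)$ for every minimizer $y^*$, and*

$$
|\hat h_s(x')-\hat h_s(x)-\langle\nabla\hat h_s(x),x'-x\rangle|\le\kappa\|x'-x\|^2.
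$$

*(c) $\|\nabla_1h_s(x,y)-\nabla\hat h_s(x)\|\le\kappa\|\nabla_2h_s(x,y)\|$.*

*Proof.* (a) Let $\phi=h_s(x,\cdot)-\hat h_s(x)$, so that $\sqrt{2\kappa\phi}\le\kappa\|\nabla\phi\|$. Follow the gradient flow of $\phi$ from $y$. While $\phi>0$,

$$
\frac{d}{dt}\sqrt{2\kappa\phi}=-\frac{\kappa\|\nabla\phi\|^2}{\sqrt{2\kappa\phi}}\le-\|\nabla\phi\|.
$$

The trajectory thus has length at most $\sqrt{2\kappa\phi(y)}\le\kappa\|\nabla\phi(y)\|$. It converges to a critical point, which is a minimizer by the PL condition.

(b) Since $\nabla_2h_s(x,y^*)=0$, the PL condition at $(x',y^*)$ gives

$$
0\le h_s(x',y^*)-\hat h_s(x')\le\tfrac\kappa2\|x'-x\|^2.
$$

By smoothness, $h_s(x',y^*)$ is within $\frac12\|x'-x\|^2$ of $\hat h_s(x)+\langle\nabla_1h_s(x,y^*),x'-x\rangle$. Together these prove (b).

(c) Apply (b) with the minimizer from (a), and use the Lipschitz continuity of $\nabla_1h_s$. $\square$

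### A.3. Optimization Error

*Proof of Lemma 4.10.* Set

$$
\theta_y=\tfrac1\rho\big(\nabla_1h_\rho(x,y)-\nabla\hat h_\rho(x)\big),\qquad\theta_z=\tfrac1\rho\big(\nabla_1g(x,z)-\nabla\hat g(x)\big).
$$

Differentiating Eqs. (2) and (8) gives $\nabla\mathcal L_\rho=F_x-\theta_y+\theta_z$ and $\nabla\Psi=F+(2\theta_z,0,0)$. By Lemma A.1(c), $\|\theta_y\|\le\kappa\|F_y\|$ and $\|\theta_z\|\le\kappa\|F_z\|$. Hence

$$
\|\nabla\mathcal L_\rho\|\le\sqrt{16+1+1}\;\kappa\|DF\|,\qquad\|D(\nabla\Psi-F)\|\le\tfrac12\|DF\|.\tag{9}
$$

Since $\|DF(\bar v_t)\|_T\le p+q$, the first bound proves the claim about $\nabla\mathcal L_\rho$.

Write $p_t=\|D\bar m_t\|$ and $q_t=\|D(\bar m_t-F(\bar v_t))\|$. The second bound in Eq. (9) gives $\|D(\nabla\Psi(\bar v_t)-\bar m_t)\|\le\frac12(p_t+q_t)+q_t$, so

$$
\langle\nabla\Psi(\bar v_t),D^2\bar m_t\rangle\ge\tfrac12p_t^2-\tfrac32p_tq_t.
$$

By Eq. (5), the step $\bar v_{t+1}-\bar v_t=-\eta D^2\bar m_t$ has norm at most $\eta p_t$, and its $x$-block has norm at most $\eta p_t/(4\kappa)$. Expand the last expression in Eq. (8) to first order, using Lemma A.1(b) for $\hat g$. The remainder is at most

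$$
\tfrac1\rho\big(\|\bar v_{t+1}-\bar v_t\|^2+2\kappa\|\bar x_{t+1}-\bar x_t\|^2\big)\le L\eta^2p_t^2\le\tfrac\eta4p_t^2.
$$

Therefore

$$
\Psi(\bar v_{t+1})\le\Psi(\bar v_t)-\tfrac\eta4p_t^2+\tfrac{3\eta}2p_tq_t.\tag{10}
$$

Eq. (8) and Lemma 4.12 give $\Psi\ge\inf\mathcal L-1$ and $\mathcal L_\rho(x_0)\le\mathcal L(x_0)$, so $\mathbb E\Psi(v_0)-\inf\Psi\le\Delta$. Sum Eq. (10) over $t$, take expectations and apply the Cauchy–Schwarz inequality. This yields $p^2\le4\Delta/(\eta T)+6pq$, which implies $p\le2\sqrt{\Delta/(\eta T)}+6q$. $\square$

### A.4. Gradient Estimation Error

*Proof of Lemma 4.11, first part.* We bound all errors in terms of

$$
b=L\|V_{t+1}-V_t\|_T+r_1.
$$

On worker $k$, with the superscripts on vectors and samples suppressed, define

$$
\begin{aligned}
e_t&=m_t-F^{(k)}(v_t),\\
a_t&=F^{(k)}(v_{t+1};\omega_{t+1})-F^{(k)}(v_t;\omega_{t+1}),\\
\chi_t&=F^{(k)}(v_t;\omega_{t+1})-F^{(k)}(v_t).
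\end{aligned}
$$

Let $\mathbb E_t$ condition on $v_0$ and all samples up to time $t$. These determine $V_{t+1}$, so $\|a_t\|_T\le L\|V_{t+1}-V_t\|_T$ and $\|\chi_t\|_T\le\nu$. Eq. (4) gives

$$
m_{t+1}-m_t=a_t+\Gamma(\chi_t-e_t),\qquad e_{t+1}=(I-\Gamma)e_t+n_t,\tag{11}
$$

where $n_t=a_t-\mathbb E_ta_t+\Gamma\chi_t$. Since $\mathbb E_tn_t=0$ and $0\preceq\Gamma=\beta D^2\preceq I$,

$$
\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\beta\,\mathbb E\|De_t\|^2+\mathbb E\|n_t\|^2.
$$

Average over $t$ and $k$, using $\mathbb E\|e_0\|^2\le\nu^2/S$, to get

$$
\beta\|De_t\|_T^2\le\frac{\nu^2}{ST}+\big(\|a_t\|_T+\beta\nu\big)^2\le b^2.
$$

By Eq. (11), $e_t$ is a combination of $e_0,n_0,\dots,n_{t-1}$ with deterministic matrix coefficients. These terms are martingale differences, and those from the same iteration on different workers are conditionally independent. The errors of different workers are therefore centered and uncorrelated. Together with the first identity in Eq. (11), this gives

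$$
\|D\bar e_t\|_T=\frac{\|De_t\|_T}{\sqrt K}\le\frac b\tau,\qquad\|M_{t+1}-M_t\|_T\le b+\beta\|De_t\|_T\le2b.\tag{12}
$$

### A.5. Consensus Error

*Proof of Lemma 4.11, second part.* Let $c=\|V_{t+1}^\perp\|_T$. Since $V_0^\perp=0$, we also have $\|V_t^\perp\|_T\le c$. Every matrix $A$ with $K$ columns satisfies $\|(AW)^\perp\|_F\le\lambda\|A^\perp\|_F$. The triangle inequality and Eqs. (4) and (12) thus give

$$
c\le\lambda c+\eta\|U_t^\perp\|_T,\qquad\|U_t^\perp\|_T\le r_0+\|U_{t+1}^\perp\|_T\le r_0+\lambda\|U_t^\perp\|_T+2b.
$$

It follows that $Lc\le\alpha(r_0+2b)$.

Splitting $V_{t+1}-V_t$ into its mean and its deviation from the mean gives $\|V_{t+1}-V_t\|_T\le\eta p+2c$. Hence $b\le L\eta p+2\alpha r_0+4\alpha b+r_1$. As $\alpha\le1/8$,

$$
b\le2L\eta p+4\alpha r_0+2r_1.
$$

Finally, $\bar m_t-F(\bar v_t)=\bar e_t+\frac1K\sum_k\big(F^{(k)}(v_t^{(k)})-F^{(k)}(\bar v_t)\big)$. Using Eq. (12) and $\tau\le1$,

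$$
q\le\frac b\tau+Lc\le\frac{2b+\alpha r_0}\tau\le\frac{4L\eta}\tau\,p+R\le\frac p{12}+R.\qquad\square
$$

### A.6. Proof of Theorem 4.6

With $\eta=\eta_y$, Eq. (6) gives

$$
\beta=\frac{K\epsilon^4}{\kappa^8},\qquad\tau=\frac{K\epsilon^2}{\kappa^4}\le1,\qquad L\eta=\frac{\delta^2\tau}{48},\qquad\alpha=\frac\tau{48},\qquad\rho\le\min\Big\{\bar\rho,\frac1\kappa\Big\}.
$$

All the lemmas therefore apply. Put $Q=\sqrt{\Delta/(\eta T)}$. From $p\le2Q+6q$ and $q\le p/12+R$ we obtain $p\le4Q+12R$ and $q\le Q/3+2R$. Lemmas 4.10 and 4.12 now give

$$
\|\nabla\mathcal L(\bar x_t)\|_T\le25\kappa Q+70\kappa R+4\epsilon.\tag{13}
$$

It remains to substitute the parameters:

$$
Q\le\frac{10\sqrt\Delta\,\epsilon}\kappa,\qquad
\frac{\beta\nu}\tau=\frac{3\sigma\epsilon}\kappa,\qquad
\frac{\nu}{\tau\sqrt{ST}}\le\frac{3\sigma\delta\epsilon}{\sqrt K\,\kappa},\qquad
r_0\le\frac{3(B+\sigma)}{\rho\sqrt T}\le\frac{3(B+\sigma)\epsilon}\kappa.
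$$

The last inequality uses $K\delta^2\epsilon\le\kappa$. Hence $R\le(B+25\sigma)\epsilon/\kappa$. Squaring Eq. (13) and using $\Delta\ge1$ proves Eq. (7). $\square$

In the setting of Remark 4.9, we have instead $L\eta=\tau/48$, $\alpha=\tau/(48\delta^2)\le1/48$ and $r_0\le3(B+\sigma)\delta^2\epsilon/\kappa$. The lemmas still apply, and the same bounds on $Q$ and $R$ follow.

### A.7. Foundations of Problem Reformulation

*Proof of Lemma 4.12.* Fix $x$, $s\in(0,\rho]$ and any $y^0\in Y^*(x)$. Then $\|\nabla_2h_s(x,y^0)\|=s\|\nabla_2f(x,y^0)\|\le s$, so the PL condition gives

$$
0\le f(x,y^0)-\mathcal L_s(x)=\frac{h_s(x,y^0)-\hat h_s(x)}s\le\frac{\kappa s}2.
$$

Letting $s\to0$ shows that $f(x,y^0)$ does not depend on the choice of $y^0$, so it equals $\mathcal L(x)$. This proves the bound on the values and shows that $\mathcal L_s\to\mathcal L$.

By Lemma A.1(a), $h_s(x,\cdot)$ has a minimizer $y^s$ with $\|y^s-y^0\|\le\kappa s$. Let $y=(y^0+y^s)/2$, and consider the following second difference of full gradients:

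$$
\begin{aligned}
w=(w_1,w_2)&=\nabla h_s(x,y^s)+\nabla h_0(x,y^0)-2\nabla h_{s/2}(x,y)\\
&=\big[\nabla g(x,y^s)+\nabla g(x,y^0)-2\nabla g(x,y)\big]+s\big[\nabla f(x,y^s)-\nabla f(x,y)\big].
\end{aligned}
$$

Since $\nabla^2g$ and $\nabla f$ are $1$-Lipschitz, $\|w\|\le(\kappa s/2)^2+\kappa s^2/2\le\kappa^2s^2$.

Both $y^0$ and $y^s$ are minimizers, so $w_2=-2\nabla_2h_{s/2}(x,y)$. By Lemma A.1(b),

$$
s\,(\nabla\mathcal L_s-\nabla\mathcal L_{s/2})=\nabla\hat h_s+\nabla\hat h_0-2\nabla\hat h_{s/2}=w_1+2\big(\nabla_1h_{s/2}(x,y)-\nabla\hat h_{s/2}(x)\big).
$$

By Lemma A.1(c), the right side has norm at most $\|w_1\|+\kappa\|w_2\|\le2\kappa^3s^2$. Thus $\|\nabla\mathcal L_s-\nabla\mathcal L_{s/2}\|\le2\kappa^3s$ at every $x$.

Summing over $s=\rho,\rho/2,\rho/4,\dots$ shows that $\nabla\mathcal L_{\rho/2^j}$ converges uniformly to a limit within $4\kappa^3\rho$ of $\nabla\mathcal L_\rho$. Since $\mathcal L_{\rho/2^j}\to\mathcal L$, the function $\mathcal L$ is differentiable and this limit is its gradient. $\square$

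### A.8. Necessity of the Warm Start on a Toy Model

Take $K=d_x=d_y=1$ and

$$
f(x,y)=\tfrac12x^2,\qquad g(x,y;\zeta)=\tfrac12y^2+\zeta\sin x\sin y,\qquad v_0=(0,\pi,0),
$$

where $\zeta$ is a uniform random sign. All assumptions of Zhang et al. hold, and $\mathcal L(x)=x^2/2$.

**Proposition A.2.** *Let $\rho=\Theta(\epsilon)$, $\eta_x,\eta_y,\eta_z=\Theta(\epsilon^3)$, $\gamma_x,\gamma_y,\gamma_z=\Theta(\epsilon^{-2})$ and $T=\Theta(\epsilon^{-5})$, with any constants and any $S$. On this model, $\frac1T\sum_{t<T}\mathbb E|\mathcal L'(x_t)|^2=\Omega(\epsilon)$ as $\epsilon\to0$.*

*Proof.* Here $\rho F(v;\zeta)=(\rho x,y,z)+\zeta\psi(v)$, where

$$
\psi(v)=\big(\cos x\,(\sin y-\sin z),\ \sin x\cos y,\ \sin x\cos z\big).
$$

Since $\psi(v_0)=0$, Eq. (11) holds with $e_0=0$ and $\rho n_t=\zeta_{t+1}\big(\psi(v_{t+1})-\psi(v_t)+\Gamma\psi(v_t)\big)$. The diagonal entries of $\Gamma$ are $\Theta(\epsilon^4)$.

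We first show that the early motion of $y$ injects noise of constant size. Let $\Lambda_t=\sum_{j<t}\|v_{j+1}-v_j\|$. For $t\le\epsilon^{-2}$, every sample path has $\rho\|e_t\|=O(\Lambda_t)$, so

$$
v_{t+1}-v_t=-\frac{\eta_y}\rho\big[(0,\pi,0)+O(\Lambda_t)\big].
$$

Grönwall's inequality gives $\Lambda_t=O(t\epsilon^2)$. Since $\nabla\psi_1(v_0)=(0,-1,-1)$, we get

$$
\psi_1(v_{t+1})-\psi_1(v_t)=\frac{\eta_y}\rho\big(\pi+O(\Lambda_{t+1})\big).
$$

For a small constant $c_0>0$ and all $t<t_0=\lfloor c_0\epsilon^{-2}\rfloor$, the first coordinate of $n_t$ therefore satisfies $|n_{t,1}|=\Omega(\epsilon)$. Hence $\sum_{t<t_0}\mathbb E\,n_{t,1}^2=\Omega(1)$.

The estimator retains this noise for a long time. Put $\beta_x=\gamma_x\eta_x^2$. Unrolling $x_{t+1}=(1-\eta_x)x_t-\eta_xe_{t,1}$ gives $x_t=-\sum_{j<t}w_{t-1-j}\,n_{j,1}$, where

$$
w_i=\eta_x\sum_{l=0}^{i-1}(1-\eta_x)^{i-1-l}(1-\beta_x)^l\ge(1-\beta_x)^i\big(1-(1-\eta_x)^i\big).
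$$

Thus $w_i\ge1/4$ for $1/\eta_x\le i\le1/(2\beta_x)$. The $n_{j,1}$ are martingale differences, so $\mathbb E\,x_t^2=\Omega(1)$ whenever $t_0+1/\eta_x\le t\le1/(2\beta_x)$. This range contains $\Theta(\epsilon^{-4})$ of the $\Theta(\epsilon^{-5})$ iterations, which proves the claim. $\square$
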